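# A short proof of global convergence for a hybrid three-term conjugate gradient and memoryless quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama (2018) introduced a hybrid of a three-term conjugate gradient method and a memoryless quasi-Newton method, and proved that its gradient norms have lower limit zero. The theorem assumes a bounded level set, a Lipschitz continuous gradient, the Wolfe conditions, bounds on two parameters and a growth condition on the scaling parameter. The usual proofs of such theorems analyze blocks of consecutive iterations. We replace that analysis by a one-step inequality for a potential function. This gives a short, self-contained proof of the whole theorem, valid on a somewhat larger parameter region.

## §1. Introduction

We consider the unconstrained minimization problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth, possibly nonconvex, and has gradient $g$. A line search method generates the points

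$$x_{k+1}=x_k+\alpha_kd_k \tag{1.1}$$

from step sizes $\alpha_k>0$ and search directions $d_k$. We write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k,$$

and $\|\cdot\|$ denotes the Euclidean norm.

Memoryless quasi-Newton methods, which go back to Shanno [11], obtain $d_k$ from a quasi-Newton update of the identity matrix, so that only vectors need to be stored. Kou and Dai [6] damped one term of the self-scaling memoryless BFGS direction. Nakayama, Narushima and Yabe [9] studied the memoryless spectral-scaling Broyden family. Nakayama [8] combined the two constructions and proved a global convergence theorem for the resulting method [8, Theorem 3.6], which we restate as Theorem 2.1.

The proof in [8] follows Gilbert and Nocedal [4] and Dai and Liao [3]. The shortest argument of this type that we know is that of Hager and Zhang [5], given for their own conjugate gradient (CG) method. All these proofs compare search directions across a block of iterations and estimate products of CG coefficients over such blocks.

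This paper shows that two consecutive iterations suffice. Under the assumptions of the theorem, if the gradients stay away from zero, then the Wolfe conditions force $\|d_k\|\to\infty$. Since the iterates are bounded, the quantity

$$\Phi_k=\log\|d_k\|-C\,\frac{d_k^Tx_k}{\|d_k\|} \tag{1.2}$$

then tends to infinity for every constant $C$. For a suitable $C$, however, $\Phi_k$ eventually decreases at every step. This contradiction proves the theorem. No result from the literature is needed in the proof.

Section 2 describes the method and the earlier proofs. Section 3 contains the new proof, and Section 4 concludes the paper.

## §2. Preliminaries and previous work

### 2.1. Preliminaries

The hypotheses on the objective function are those of [8].

**Assumption 1.**

(i) There is a constant $a>0$ such that $\|x\|\le a$ on the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$.

(ii) On some open convex set $\mathcal N\supset\mathcal L$, the function $f$ is continuously differentiable and $g$ is Lipschitz continuous with constant $L>0$.

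For $x\in\mathcal L$, the segment from $x_0$ to $x$ lies in $\mathcal N$ and has length at most $2a$. On this segment $\|g\|\le\Gamma:=\|g_0\|+2aL$. Hence

$$\|g(x)\|\le\Gamma\quad\text{and}\quad f(x)\ge f(x_0)-2a\Gamma\qquad\text{for all }x\in\mathcal L. \tag{2.1}$$

The method stops at a stationary point, so we suppose, as in [8], that $g_k\ne0$ for every $k$.

For fixed $0<\delta<\sigma<1$, the Wolfe conditions are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

If $g_k^Td_k<0$, they give $f(x_{k+1})<f(x_k)$ and

$$d_k^Ty_k\ge-(1-\sigma)g_k^Td_k>0. \tag{2.4}$$

### 2.2. The hybrid method

For a given $k\ge1$, the symbols $\alpha,d,s,y,\theta,\nu,\hat\gamma$ written without a subscript carry the index $k-1$. The method of [8] uses $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd+\zeta_ky\qquad(k\ge1), \tag{2.5}$$

where

$$\beta_k=\max\left\{\theta\frac{y^Tg_k}{d^Ty}-\left(\hat\gamma+\theta\frac{y^Ty}{s^Ty}\right)\frac{s^Tg_k}{d^Ty},\ 0\right\},$$

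$$\zeta_k=\operatorname{sgn}(\beta_k)\,\nu\left(\theta\frac{d^Tg_k}{d^Ty}+(1-\theta)\frac{y^Tg_k}{y^Ty}\right),$$

and $\operatorname{sgn}(0)=0$. Here $\theta$ is the parameter of the Broyden family, $\nu$ is the damping parameter of Kou and Dai, and $\hat\gamma\ge0$ is the scaling parameter. All three may vary with $k$.

For constants $1<\bar c_1<2$ and $0\le\bar\nu<1$, the conditions imposed in [8] are

$$0\le\theta\le\bar c_1^{\,2},\qquad 0\le\nu\le\begin{cases}\bar\nu&\text{if }\theta\le1,\\[2pt] \bar c_1/\sqrt\theta-1&\text{if }\theta>1.\end{cases} \tag{2.6}$$

The scaling parameter is subject to the following growth condition.

**Property 1.** If $\inf_k\|g_k\|>0$, then there is a constant $\bar c_2>0$ such that $\hat\gamma_k\le\bar c_2\|d_k\|$ for all $k\ge0$.

**Theorem 2.1** (Nakayama [8, Theorem 3.6]). *Let Assumption 1 hold. If the method (1.1), (2.5) satisfies (2.6), Property 1 and the Wolfe conditions (2.2)–(2.3), then $\liminf_{k\to\infty}\|g_k\|=0$.*

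### 2.3. Earlier convergence proofs

Put $u_k=d_k/\|d_k\|$. The scheme of Gilbert and Nocedal [4, Section 4] starts from sufficient descent, supposes that the gradients stay away from zero, and has four stages.

1. The coefficients have Property $(*)$: for some $b>1$ and $\xi>0$, we have $|\beta_k|\le b$ for all $k$, and $|\beta_k|\le1/(2b)$ whenever $\|s_{k-1}\|\le\xi$.
2. The Zoutendijk condition and $\beta_k\ge0$ give $\sum_k\|u_k-u_{k-1}\|^2<\infty$.
3. The recursion for $\|d_k\|^2$ is expanded into products of the $\beta_j^2$. This shows that there are arbitrarily late blocks, of any prescribed length, in which more than half of the steps exceed a fixed size.
4. On a long and late block these steps are almost parallel, so the iterates leave $\mathcal L$.

In [8], these stages are Lemmas 3.3, 3.4, 3.5 and Theorem 3.6. The second is proved there, and for the other three the reader is referred to [1, 3, 4, 9]. Property $(*)$ remains in use in recent work such as [7].

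Hager and Zhang [5, Theorem 3.2] avoid the counting in stage 3 by working with a bound of the form $|\beta_k|\le C\|s_{k-1}\|$. They use stage 2 to bound the total length of the steps in a block. They then control products of coefficients by the arithmetic–geometric mean inequality and insert the result into the expanded recursion for $\|d_k\|^2$.

Sakai and Iiduka [10] bound the directions directly for a Riemannian variant of (2.5). Their algorithm replaces $y$ by a regularized vector $z$ for which $s^Tz/\|s\|^2$ has a positive lower bound. Such a bound is not available for $y$ under Assumption 1, so their argument does not give Theorem 2.1.

We keep two ideas from this literature: the one-step estimate of $\|u_k-u_{k-1}\|$ from [4], and the linear bound on $\beta_k$ from [5]. Their combination in the potential (1.2) is, as far as we know, new. A different logarithmic potential is familiar from the analysis of the BFGS method by Byrd and Nocedal [2].

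## §3. A proof by a potential function

In place of (2.6), we assume only that there are constants $\theta_*$ and $\nu_*$ with

$$0\le\theta_k\le\theta_*<4,\qquad 0\le\nu_k\le\nu_*<1\qquad\text{for all }k. \tag{3.1}$$

Condition (2.6) implies (3.1) with $\theta_*=\bar c_1^{\,2}$ and $\nu_*=\max\{\bar\nu,\bar c_1-1\}$.

### 3.1. Sufficient descent

Set

$$t=\frac{d^Tg_k}{d^Ty},\qquad q=\frac{y^Tg_k}{\|y\|},$$

so that $|q|\le\|g_k\|$. Since $s=\alpha d$, the coefficients in (2.5) become

$$\beta_k=\max\left\{\theta\,\frac{y^T(g_k-ty)}{d^Ty}-\hat\gamma\alpha t,\ 0\right\},\qquad \zeta_k=\operatorname{sgn}(\beta_k)\,\nu\left(\theta t+(1-\theta)\frac{q}{\|y\|}\right). \tag{3.2}$$

The next statement extends [8, Proposition 3.1]. We complete a square, as is done there. Doing so with the scalar $q$ lets us treat $\theta\le1$ and $\theta>1$ together.

**Proposition 3.1.** *Under (3.1) and (2.3), the directions (2.5) are well defined and satisfy*

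$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k,\qquad c=(1-\nu_*)\left(1-\frac{\theta_*}4\right). \tag{3.3}$$

*Proof.* Since $0<c\le1$, inequality (3.3) holds whenever $d_k=-g_k$, and in particular for $k=0$. Suppose that it holds at $k-1$. Then $d^Ty>0$ by (2.4), so $d_k$ is well defined.

If $\beta_k=0$, then $d_k=-g_k$. If $\beta_k>0$, then (3.2) gives

$$\begin{aligned}
g_k^Td_k+\|g_k\|^2&=\theta\Big((1+\nu)\,q\,t\|y\|-t^2\|y\|^2\Big)+\nu(1-\theta)q^2-\hat\gamma\alpha t^2d^Ty\\
&\le\left(\frac{\theta(1+\nu)^2}4+\nu(1-\theta)\right)q^2
=\left(\nu+\frac{\theta(1-\nu)^2}4\right)q^2 .
\end{aligned}$$

The last coefficient equals $1-(1-\nu)\big(1-\theta(1-\nu)/4\big)$, which is at most $1-c$. As $q^2\le\|g_k\|^2$, we obtain (3.3). ∎

### 3.2. Global convergence

The following lemma replaces stages 2–4 of Section 2.3. It does not involve the objective function.

**Lemma 3.2.** *Let $x_{k+1}=x_k+s_k$ and $s_k=\alpha_kd_k$, with $\alpha_k>0$, $d_k\ne0$ and $\|x_k\|\le a$ for all $k$. Suppose that there are numbers $\beta_k$ and constants $C,M>0$ such that*

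$$0\le\beta_k\le C\|s_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le M\qquad(k\ge1). \tag{3.4}$$

*Then the potential (1.2) satisfies*

$$\Phi_k-\Phi_{k-1}\le-1+\frac{M}{\|d_{k-1}\|}+\frac{2aCM}{\|d_k\|}, \tag{3.5}$$

*and $\|d_k\|$ does not tend to infinity.*

*Proof.* Write $r_k=\|d_k\|$ and $u_k=d_k/r_k$, so that $\Phi_k=\log r_k-Cu_k^Tx_k$. Since $\beta_k\ge0$, the triangle inequality gives $|r_k-\beta_kr_{k-1}|\le M$. Hence the vector

$$r_k(u_k-u_{k-1})=(d_k-\beta_kd_{k-1})+(\beta_kr_{k-1}-r_k)u_{k-1}$$

has norm at most $2M$. Using $u_{k-1}^Ts_{k-1}=\|s_{k-1}\|$, we get

$$u_k^Tx_k-u_{k-1}^Tx_{k-1}=\|s_{k-1}\|+(u_k-u_{k-1})^Tx_k\ge\|s_{k-1}\|-\frac{2aM}{r_k}. \tag{3.6}$$

On the other hand,

$$\log r_k-\log r_{k-1}\le\frac{r_k}{r_{k-1}}-1\le C\|s_{k-1}\|+\frac M{r_{k-1}}-1. \tag{3.7}$$

Subtracting $C$ times (3.6) from (3.7) cancels $\|s_{k-1}\|$ and yields (3.5).

If $r_k\to\infty$, then $\Phi_k$ is eventually decreasing by (3.5). This is impossible, because $\Phi_k\ge\log r_k-aC\to\infty$. ∎

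We now prove the convergence theorem. Since (2.6) implies (3.1), it contains Theorem 2.1.

**Theorem 3.3.** *Let Assumption 1 hold. If the method (1.1), (2.5) satisfies (3.1), Property 1 and the Wolfe conditions (2.2)–(2.3), then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (3.3) and (2.2), the values $f(x_k)$ decrease, so every $x_k$ lies in $\mathcal L$. Suppose that the conclusion fails. Since no $g_k$ vanishes, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$.

Put $\kappa=1/(1-\sigma)$. From (3.3), (2.2), (2.4) and the Lipschitz condition, we have

$$\delta c\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1}),\qquad \frac{c\varepsilon^2}{\kappa}\le d_k^Ty_k\le L\alpha_k\|d_k\|^2. \tag{3.8}$$

As $f$ is bounded below on $\mathcal L$, the first relation gives $\alpha_k\to0$. The second then gives $\|d_k\|\to\infty$.

It remains to check (3.4). Since $t=1+g_{k-1}^Td/d^Ty$, inequality (2.4) gives $1-\kappa\le t\le1$, and hence $|t|\le\kappa$. Also $\|y\|\le2\Gamma$, $|q|\le\Gamma$, $\nu\le1$, $\theta\le4$ and $|1-\theta|\le3$. With $M=4(1+2\kappa)\Gamma$, formula (3.2) therefore yields

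$$\|d_k-\beta_kd\|\le\|g_k\|+\theta|t|\,\|y\|+|1-\theta|\,|q|\le M.$$

The same bounds give $\theta\|g_k-ty\|\le M$. Combining this with $\|y\|\le L\|s\|$, (3.8) and Property 1, we obtain

$$0\le\beta_k\le\frac{M\|y\|}{d^Ty}+\kappa\hat\gamma\alpha\le C\|s\|,\qquad C=\kappa\left(\frac{ML}{c\varepsilon^2}+\bar c_2\right). \tag{3.9}$$

Thus Lemma 3.2 applies, and it contradicts $\|d_k\|\to\infty$. ∎

This completes the proof of Nakayama's theorem. We end the section with two by-products.

**Remark 3.4.** If the bound on $\beta_k$ in (3.4) is relaxed to $0\le\beta_k\le\frac12+C\|s_{k-1}\|$, then the term $-1$ in (3.5) and (3.7) becomes $-\frac12$, and the last conclusion of Lemma 3.2 is unchanged. Nonnegative coefficients with Property $(*)$ satisfy the relaxed bound with $C=b/\xi$. The lemma therefore also replaces the block argument for the methods of [4] with $\beta_k\ge0$, Property $(*)$ and sufficient descent, under Assumption 1 and the Wolfe conditions.

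The second by-product comes from summing (3.5). The concrete scaling parameters in [8] are $y^Ty/s^Ty$ and $s^Ty/s^Ts$, each possibly multiplied by $\theta$. By the Cauchy–Schwarz inequality, all of them satisfy

$$0\le\hat\gamma\le4\,\frac{y^Ty}{s^Ty}. \tag{3.10}$$

**Corollary 3.5.** *Let Assumption 1 hold, and let the method (1.1), (2.5) satisfy (3.1), (3.10) and (2.2)–(2.3) at every iteration. Then there is a constant $K$ such that, for each $\varepsilon\in(0,1]$, some index $k\le K\varepsilon^{-8}$ has $\|g_k\|<\varepsilon$.*

*Proof.* Suppose that $N\ge1$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. Then (3.8) holds for these $k$, and together with (2.1) it gives

$$S:=\sum_{k=0}^N\frac1{\|d_k\|^2}\le\frac{2a\Gamma L\kappa}{\delta c^2\varepsilon^4}.$$

For $1\le k\le N$, conditions (3.10) and (3.8) give $\hat\gamma\le\bar c_2\|d\|$ with $\bar c_2=8\Gamma L\kappa/(c\varepsilon^2)$. For these $k$, the estimates in the proof of Theorem 3.3 give (3.4), and hence (3.5), with $C=O(\varepsilon^{-2})$.

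We sum (3.5) over $1\le k\le N$. Using $\|d_0\|\le\Gamma$, the bound $\|d_N\|\ge c\varepsilon$ from (3.3), and the Cauchy–Schwarz inequality, we find

$$N\le\log\frac{\Gamma}{c\varepsilon}+2aC+M(1+2aC)\sqrt{NS}=O(\varepsilon^{-2})+O(\varepsilon^{-4})\sqrt N .$$

The implied constants do not depend on $N$ or $\varepsilon$, so $N=O(\varepsilon^{-8})$. ∎

## §4. Conclusions

We have derived the convergence theorem of [8] from the one-step inequality (3.5), under the original assumptions and with the parameter conditions (2.6) relaxed to (3.1). The argument needs no blocks of iterations, no counting of long steps, no products of coefficients and no summability of the changes of direction. For scaling parameters satisfying (3.10), it also bounds the number of iterations by $O(\varepsilon^{-8})$. We do not claim that this exponent is sharp, and finding the best one is a topic for further work.

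## References

[1] M. Al-Baali, Y. Narushima and H. Yabe, A family of three-term conjugate gradient methods with sufficient descent property for unconstrained optimization, *Computational Optimization and Applications*, **60** (2015), 89–110.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis*, **26** (1989), 727–739.

[3] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization*, **43** (2001), 87–101.

[4] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization*, **2** (1992), 21–42.

[5] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM Journal on Optimization*, **16** (2005), 170–192.

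[6] C.X. Kou and Y.H. Dai, A modified self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno method for unconstrained optimization, *Journal of Optimization Theory and Applications*, **165** (2015), 209–224.

[7] S. Kumar and P. Dagar, Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization, arXiv:2612.08675 (2026).

[8] S. Nakayama, A hybrid method of three-term conjugate gradient method and memoryless quasi-Newton method for unconstrained optimization, *SUT Journal of Mathematics*, **54** (2018), 79–98.

[9] S. Nakayama, Y. Narushima and H. Yabe, Memoryless quasi-Newton methods based on spectral-scaling Broyden family for unconstrained optimization, *Journal of Industrial and Management Optimization*, **15** (2019), 1773–1793.

[10] H. Sakai and H. Iiduka, Modified memoryless spectral-scaling Broyden family on Riemannian manifolds, arXiv:2307.08986 (2023).

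[11] D.F. Shanno, Conjugate gradient methods with inexact searches, *Mathematics of Operations Research*, **3** (1978), 244–256.
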